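# The Gaussian Threshold: Optimal Accuracy of Efficient Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A private synthetic table should reproduce the correlations of the table it replaces. Ullman and Vadhan showed that efficient generators cannot do this to arbitrary accuracy, which left open how accurate they can be. We determine the answer for relative error in operator norm, assuming only that one-way functions exist. For binary attributes the optimal error is exactly $1-2/\pi$, and the same holds in Frobenius norm. For attributes with $q$ equally likely categories it is $1-\kappa_q$, for an explicit constant $\kappa_q\sim 2\ln q/q$. A Gaussian copula attains these values. We also find the exact cost of doing better: on suitable data, an efficient generator can reduce this error by a fraction $\varphi$ only if a fraction $\varphi$ of its output rows expose input records. The main tool is a probabilistically checkable encoding whose covariance matrix has a flat spectrum.

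## 1. Introduction

Synthetic tables let analysts work with sensitive data in its original format. A useful generator should run in polynomial time, satisfy differential privacy, and preserve the dependence between attributes.

For pairwise dependence, the obstacle is computational. An exponential-time private generator can preserve all two-way marginals from polynomially many records [1]. Barak et al. [1] asked for an efficient one, and Ullman and Vadhan [17] ruled out arbitrarily small error. Their bound is an unspecified constant, inherited from the PCP theorem, on the error in a single marginal. For the covariance matrix as a whole, this implies only an inverse-polynomial relative error. It is therefore compatible with a generator that reproduces every covariance matrix to within one percent.

We show that no such generator exists, and we identify the best achievable error. We call it the **Gaussian threshold**, because it is attained by sampling a correlated Gaussian vector and rounding each attribute separately.

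## 2. Related Work

*Private Generators.* Private Gaussian copulas go back at least to Li, Xiong and Jiang [14]. Boedihardjo, Strohmer and Vershynin [2] give an efficient generator whose average error over marginals tends to zero. For $d$ binary attributes this means Frobenius error $o(d)$, whereas the correlation matrix itself can have norm as small as $\sqrt d$. Our generator uses the Laplace mechanism [7] and classical Cholesky sampling, as in the real-valued generator of d'Hondt, Punter and Papapetrou [4]. Its rounding rule is that of Frieze and Jerrum [9]. The factor $2/\pi$ for sign rounding is classical [15].

*Lower Bounds.* Dwork et al. [8] introduced digital signatures as a source of hard datasets. Ullman and Vadhan [17], the closest earlier work, combined signatures with PCPs. We follow their framework with a different encoding. Ghazi et al. [10] recently extended this line of hardness results to private coresets.

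*Inapproximability.* Briët, Regev and Saket [3], building on Guruswami et al. [13], proved that $2/\pi$ is optimal for maximizing a positive semidefinite form over sign vectors. We take from them the combination of a linear subspace with a central limit theorem. Our repetition argument is a constructive version of the argument of Dinur and Steurer [6]. Randomly permuting the colors of a graph comes from zero-knowledge proofs [12].

*Our Contribution.* To our knowledge, we give the first matching constants for efficient private synthesis of pairwise statistics. Combining [3] with [17] does not give them. The encoded records could have a few very large covariance eigenvalues, and a relative error guarantee would then say nothing about the other directions. We construct an encoding that has the same variance in every direction of the hard subspace, for any number of categories.

## 3. The Challenge of Preserving Correlations in Categorical Data

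**Correlation Structure:** Fix $q\ge2$ and put $m=q-1$. Represent the categories by unit vectors $\omega_0,\dots,\omega_{q-1}\in\mathbb R^m$ forming a regular simplex. Then $\sum_a\omega_a=0$ and $\frac1q\sum_a\omega_a\omega_a^\top=I/m$. A row with $d$ attributes becomes a vector $y\in\mathbb R^{md}$ with $\|y\|^2=d$. For a distribution $P$ on rows and a table $S$, define
$$\Sigma_P=\mathbb E_{y\sim P}\,yy^\top,\qquad \Sigma_S=\frac1{|S|}\sum_{y\in S}yy^\top .$$
Call $P$ *balanced* if each attribute is uniform, as happens after binning continuous attributes by quantiles. Then $\Sigma_P$ is the covariance matrix of the one-hot encoding, up to scale and a change of coordinates. It determines all two-way marginals.

**Privacy:** A generator $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(D)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(D')\in\mathcal O]+\delta$$
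for every event $\mathcal O$ and all tables $D,D'$ differing in one row.

It is easy to estimate $\Sigma_P$ privately, and easy to draw real vectors with that covariance. The difficulty lies in making every output row a valid categorical record.

## 4. Methodology: The Gaussian Threshold

*Problem Formulation.* A generator receives $n=n(d)$ rows, where $n$ is polynomially bounded and efficiently computable. It returns a nonempty table $S$ in the same format. Define
$$\operatorname{err}(S)=\frac{\|\Sigma_S-\Sigma_P\|}{\|\Sigma_P\|},$$
using the operator norm unless stated otherwise. The generator *achieves error $\alpha$* if, for all large $d$ and every balanced $P$, it has $\operatorname{err}(S)\le\alpha$ with probability at least $2/3$ on $n$ independent rows from $P$.

*Objective.* Find the infimum of the errors achieved by polynomial-time private generators.

*Intuition.* Let $\xi$ be standard Gaussian in $\mathbb R^m$, and let $\mu_q$ be the expected maximum of $q$ independent standard normals. Put
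$$\kappa_q=\frac1m\Big(\mathbb E\max_a\langle\omega_a,\xi\rangle\Big)^2=\frac{q\,\mu_q^2}{(q-1)^2}.$$
When $\xi$ is rounded to the nearest category, a fraction $\kappa_q$ of the resulting variance is linear in $\xi$. That part carries the desired correlations.

For the converse, we place the data near a subspace whose efficiently computable vectors look Gaussian, unless they encode a real record. A categorical row can put only about a fraction $\kappa_q$ of its squared length along such a vector.

| $q$ | 2 | 3 | 10 | large |
|---|---|---|---|---|
| $1-\kappa_q$ | $1-\frac2\pi\approx0.363$ | $1-\frac{27}{16\pi}\approx0.463$ | $\approx0.708$ | $1-(2+o(1))\frac{\ln q}{q}$ |

*Theoretical Foundation.*

**Theorem 1.** *Fix $q\ge2$ and $\alpha>0$.*

*(a) If $\alpha>1-\kappa_q$, then for every $\varepsilon\in(0,1]$ a polynomial-time $(\varepsilon,0)$-private generator achieves error $\alpha$ from $O(d^3\log d/\varepsilon)$ rows.*

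*(b) If $\alpha<1-\kappa_q$ and one-way functions exist, then no polynomial-time $(\varepsilon,\delta)$-private generator achieves error $\alpha$, even with $\varepsilon=d^{o(1)}$ and $\delta=1/(2n)$.*

*Part (b) also holds in Frobenius norm. For $q=2$, part (a) holds in both norms and does not require balance.*

Part (b) follows from a statement about all efficient generators, private or not.

**Theorem 2.** *Assume one-way functions exist, and fix $q\ge2$ and $\eta>0$. For each security parameter $\ell$ there is a random balanced distribution $P$, with $\ell\le d\le\operatorname{poly}(\ell)$, whose rows are generated from independent uniform $\ell$-bit identifiers. There is also a polynomial-time extractor, given only a public key and one row, with the following property. For every polynomial-time generator, except with probability negligible in $\ell$,*
$$\operatorname{err}(S)\ \ge\ (1-\varphi)(1-\kappa_q)-\eta$$
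*in both norms. Here $\varphi$ is the fraction of rows of $S$ from which the extractor recovers the identifier of an input row.*

The tradeoff is tight in operator norm: copy a fraction $\varphi$ of the output from the input, and produce the rest by Theorem 1(a).

*Proof outline.* The upper bound follows from a Hermite expansion. For the lower bounds, each record encodes a signed identifier. Its covariance is nearly a multiple of a projection $\Pi$, and any row with $\|\Pi y\|^2$ noticeably above $\kappa_qd$ can be decoded to a valid signature. Unforgeability forces the decoded identifier to come from the input. Appendix A gives the full proofs.

*Process.* Let $\xi_0>0$ be a small constant.

1. *Measure:* Compute all two-way frequency tables, and add independent Laplace noise of scale $d^2/(\varepsilon n)$ to each entry.
2. *Assemble:* Form a symmetric matrix $\widetilde\Sigma$ with diagonal blocks $I/m$ and off-diagonal blocks computed from the noisy tables.
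3. *Regularize:* Set $\Sigma'=(\widetilde\Sigma+2\xi_0I/m)/(1+2\xi_0)$. If this is not positive definite, use $I/m$.
4. *Sample:* Compute the Cholesky factorization $\Sigma'=LL^\top$, and draw $g=Lz$ with $z$ standard Gaussian.
5. *Round:* Give attribute $i$ the category $a$ that maximizes $\langle\omega_a,g_i\rangle$.

Repeat the last two steps to obtain $\Theta(d^2\log d)$ rows.

*Computational Complexity.* For fixed $q$, measurement takes $O(nd^2)$ arithmetic operations, factorization takes $O(d^3)$, and each output row takes $O(d^2)$.

## 5. Use Cases and Applications

- **Assessing Generators:** Theorem 1 applies to every efficient private architecture, including graphical models and neural networks. None has a better worst-case constant than the copula.
- **Principal Component Analysis:** On the hard data, the principal subspace holds almost all the variance. Efficient private synthetic data can keep only about a fraction $\kappa_q$ there.
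- **Choosing a Release Format:** Noisy covariance matrices can have vanishing relative error. For categorical synthetic tables, the optimal error tends to one as the number of categories grows.
- **Memorization:** Theorem 2 shows that limited computation alone can force an accurate generator to expose training records in a constant fraction of its output.

## 6. Call for Collaboration

The results are worst-case and asymptotic. Three questions remain open here:

- **Unbalanced Attributes:** What is the threshold for centered covariance when the category probabilities are prescribed and unequal?
- **Other Errors:** Is the Frobenius lower bound tight for $q\ge3$? What is the exact threshold for the largest error in one marginal?
- **Natural Data:** Which structural assumptions allow an efficient generator to beat the threshold?

## 7. Conclusion

Assuming one-way functions, the optimal relative operator-norm error of efficient private synthetic data is $1-\kappa_q$ for balanced attributes. A Gaussian copula attains it. In the worst case, any improvement requires exposing input records, at the same rate as copying them.

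## A. Formal Proof: The Gaussian Threshold via an Encoding with Flat Spectrum

### A.1 Theorem

Write $\kappa=\kappa_q$. The lower bounds rest on the following unconditional result.

**Theorem 3.** *Fix $q\ge2$ and $\eta\in(0,1/2)$. To each Boolean circuit $C$ one can associate a number of attributes $d$, with $|C|\le d\le\operatorname{poly}(|C|)$, and an orthogonal projection $\Pi$ on $\mathbb R^{md}$, of rank $r$. There are polynomial-time algorithms $\mathrm{Enc}$ (randomized) and $\mathrm{Dec}$ such that:*

*(a) If $C(w)=1$, the row $\mathrm{Enc}(C,w)$ is balanced, and its covariance $\Sigma$ satisfies*
$$(1-\eta)\frac dr\,\Pi\ \preceq\ \Sigma\ \preceq\ \frac dr\,I .$$

*(b) If a row $y$ has $\|\Pi y\|^2>(\kappa+\eta)d$, then $\mathrm{Dec}(C,y)$ satisfies $C$.*

We use three known facts.

- **(F1) PCP theorem with witness maps** (see [17]). There are a constant $\gamma_0\in(0,1)$ and a polynomial-time map from circuits $C$ to 3CNF formulas $\Phi$ with the following properties. A satisfying input of $C$ can be efficiently converted to a satisfying assignment of $\Phi$. An assignment violating less than a fraction $\gamma_0$ of the clauses can be efficiently converted to a satisfying input of $C$.
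- **(F2) Expanders** (see [5]). On any number of vertices one can efficiently build a simple graph of degree $O(1)$ such that $\sum_p\|x_p-\bar x\|^2\le O(1)\sum_{\{p,p'\}\text{ an edge}}\|x_p-x_{p'}\|^2$ for all vectors $x_p$ with mean $\bar x$. Removing loops and repeated edges from the usual constructions changes only the constant.
- **(F3) Signatures** [16, 11]. One-way functions yield a stateless signature scheme, with deterministic verification, that is existentially unforgeable under chosen-message attack.

We treat sampling from fixed finite sets as exact. Simulating it with fair coins introduces negligible error.

### A.2 Definitions

Fix a prime $Q\ge q/\eta$. Constants in the construction may depend on $q$ and $Q$. The input is a loopless multigraph with $N$ edges. An integer constant $k$ is chosen last.

**Shifts.** Let $V$ be the space of vectors in $\mathbb R^{\mathbb Z_Q}$ with coordinate sum zero. Let $u_s\in V$ be the unit vector proportional to $e_s-\mathbf 1/Q$. Let $T$ be the orthogonal map with $Tu_s=u_{s+1}$. Since $Q$ is prime,
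$$\mathbb E_{s\in\mathbb Z_Q}T^{js}=0\quad\text{for }j\ne0\text{ in }\mathbb Z_Q. \tag{1}$$

**Ports.** Add a dummy vertex $*$. The *ports* of an edge are its two endpoints and $*$. Ordinary vertices have color set $C_v=\{1,2,3\}$, and $C_*=\{0\}$.

**Cells, views and links.** Each *cell* $p$ has a label set $\Lambda_p$. Put $\mathcal F=\{(p,\lambda):\lambda\in\Lambda_p\}$. A *view at $v$* is a linear map that reads one cell of a function $g:\mathcal F\to V$ and returns an element of $V^{C_v}$. There are three kinds of cells.

1. Each edge $e$ is an *edge cell*. Its labels are the six proper colorings $\lambda$ of its endpoints, extended by $\lambda(*)=0$. For each port $v$ and each $\sigma\in\mathbb Z_Q^{\Lambda_e}$, it has the view
$$(Rg)_b=\sum_{\lambda:\lambda(v)=b}T^{\sigma_\lambda}g(e,\lambda).$$
2. For each such view $R$ at $v$, create a *port cell* with label set $C_v$. Its only view is the identity on that cell. Join this view to $R$ by a *link*. For each $v$, including $*$, also link the port cells at $v$ along the edges of an expander from (F2).
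3. A link at $v$ has two end views $R_0,R_1$. Give it $Q-2$ new *auxiliary cells* with label set $C_v$, whose identity views are $R_2,\dots,R_{Q-1}$.

There are $\Theta(N)$ cells. Each cell $p$ takes part in $n_p=O(1)$ links. Each link has two distinct end cells, and no two links have the same pair.

**Frames.** A *frame* $B$ maps $g$ linearly to an element of $V^{\Lambda_B}$. The *solo frame* of a cell $p$ is $(Bg)_\lambda=g(p,\lambda)$. The frame of a link at $v$ has labels $(b,\nu)\in C_v\times\mathbb Z_Q$ and is
$$(Bg)_{(b,\nu)}=\mathbb E_{t\in\mathbb Z_Q}\,T^{-t\nu}(R_tg)_b .$$
Fix an integer constant $K>\max_pn_p$. Form a list with $Q$ copies of each link frame and $K|\Lambda_p|-n_p$ copies of the solo frame of each $p$. It has $K|\mathcal F|$ entries.

**The game.** Choose $B$ uniformly from this list. Then choose $R$ uniformly from the views of its link or cell. A label of $B$ determines a color $\pi_{B,R}$ for $R$: use $(b,\nu)\mapsto b$ for a link, $\lambda\mapsto\lambda(v)$ for an edge cell, and the identity otherwise.

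For a real function $h(B,\lambda)$, define
$$h_{B,R}(b)=\sum_{\lambda:\pi_{B,R}(\lambda)=b}h(B,\lambda),\qquad (Gh)(R,b)=\mathbb E[h_{B,R}(b)\mid R],\qquad (Jh)(B)=\sum_\lambda h(B,\lambda).$$
Squared norms of such functions average over frames and views, and sum over labels and colors.

**Products.** Frames and views are matrices whose entries are polynomials in $T$. These entries and their transposes commute. We can therefore form Kronecker products $\mathbf B=B_1\otimes\dots\otimes B_k$, and likewise $\mathbf R$, acting on functions $g:\mathcal F^k\to V$. The $k$ frame–view pairs are drawn independently. Put $w_p=|\Lambda_p|/|\mathcal F|$ and
$$\|g\|^2=\sum_{f\in\mathcal F^k}\Big(\prod_{i=1}^kw_{p_i}\Big)\|g(f)\|^2,\qquad f=((p_i,\lambda_i))_{i\le k}.$$
This space has dimension $r=(Q-1)|\mathcal F|^k$.

**From shifts to categories.** For $s\in\{0,\dots,Q-1\}$, let $\operatorname{cat}(s)=\lfloor(qs+U)/Q\rfloor$, with $U$ uniform on $\{0,\dots,q-1\}$. Put $\bar\omega_s=\mathbb E_U\,\omega_{\operatorname{cat}(s)}$. A uniform $s$ gives a uniform category, so $\sum_s\bar\omega_s=0$. The category is deterministic for all but at most $q-1$ values of $s$. Hence
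$$\zeta:=\mathbb E_s\|\bar\omega_s\|^2\in[1-\eta,1].$$
For permutations $\tau$ of $\mathbb Z_Q$ and $\rho$ of the categories, define a linear map $Z:V\to\mathbb R^m$ by $Zu_s=\rho\,\bar\omega_{\tau(s)}$. Here $\rho$ acts orthogonally on the simplex. The map is well defined because the only linear relation among the $u_s$ is $\sum_su_s=0$.

**Attributes.** An attribute is a product frame $\mathbf B$ together with a list of $(3Q)^k$ pairs $(\tau,\rho)$. Since $\mathbf B$ has at most $(3Q)^k$ labels, the list gives each label $\lambda$ its own pair, and hence a map $Z_\lambda$. The number of attributes is
$$d=(K|\mathcal F|)^k(Q!\,q!)^{(3Q)^k}\ge\max(r,N).$$
Define $Ag\in\mathbb R^{md}$ by giving this attribute the value $\sum_\lambda Z_\lambda(\mathbf Bg)_\lambda$. Let $\Pi$ be the projection onto the range of $A$.

### A.3 Lemmas

We use the standard fact that a matrix commuting with all permutations of a regular simplex is scalar.

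**Lemma 1 (Gaussian rounding).** *Let $\Sigma\succeq0$ have diagonal blocks $I/m$. Round $g\sim N(0,\Sigma)$ as in Section 4, and let $\Gamma$ be the second-moment matrix of the resulting row. Then $\|\Gamma-\Sigma\|\le(1-\kappa)\|\Sigma\|$. For $q=2$ this also holds in Frobenius norm.*

*Proof.* Put $\xi_i=\sqrt m\,g_i$, and let $Y_i$ be the rounded value. By permutation symmetry, $\mathbb EY_i=0$ and $\mathbb EY_i\xi_i^\top$ is scalar. Its trace is $\sqrt{m\kappa}$. Thus
$$Y_i=\sqrt\kappa\,g_i+\Delta(\xi_i),$$
where $\Delta$ has only Hermite degrees at least two and has covariance $(1-\kappa)I/m$. Different degrees are orthogonal, so $\Gamma=\kappa\Sigma+\Gamma'$, where $\Gamma'$ is the covariance of $(\Delta(\xi_i))_i$.

Let $X=m\Sigma$, and let $X^{(j)}$ have blocks $X_{ii'}^{\otimes j}$. A blockwise Kronecker product of positive semidefinite matrices is positive semidefinite, being a principal submatrix of their full Kronecker product. Applying this to $\|X\|I-X$ and $X^{(j-1)}$ gives $X^{(j)}\preceq\|X\|I$.

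Given $v=(v_i)_i$, let $f_{ij}$ be the normalized degree-$j$ Hermite coefficient tensor of $\langle v_i,\Delta\rangle$. Then
$$v^\top\Gamma'v=\sum_{j\ge2}\sum_{i,i'}\langle f_{ij},X_{ii'}^{\otimes j}f_{i'j}\rangle\le\|X\|\sum_{i,j}\|f_{ij}\|^2=(1-\kappa)\|\Sigma\|\,\|v\|^2 .$$
So $\Gamma-\Sigma=\Gamma'-(1-\kappa)\Sigma$ is a difference of positive semidefinite matrices, each of norm at most $(1-\kappa)\|\Sigma\|$. This proves the first claim.

For $q=2$, we have $\Gamma_{ij}=\frac2\pi\arcsin\Sigma_{ij}$, and $|t-\frac2\pi\arcsin t|\le(1-\frac2\pi)|t|$ on $[-1,1]$. ∎

**Lemma 2 (Coloring).** *There are a constant $\gamma>0$ and a polynomial-time map from circuits $C$ to loopless multigraphs with $N\ge|C|$ edges, with the following properties. A satisfying input efficiently yields a proper 3-coloring. A coloring with fewer than $\gamma N$ monochromatic edges efficiently yields a satisfying input.*

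*Proof.* Apply (F1), obtaining $M$ clauses, and then the textbook reduction to 3-coloring. It has a palette triangle, a triangle for each variable, and a constant-size gadget for each clause. Repeat the palette edges $M$ times, and repeat each variable triangle once per occurrence. There are $O(M)$ edges, and satisfying assignments extend to proper colorings.

If fewer than $\gamma_0M$ edges are monochromatic, the palette is properly colored. Declare a variable true when it has the palette's true color. Each violated clause has a monochromatic edge in its gadget or in its own copies of the variable triangles. These edge sets are disjoint, so (F1) applies. Finally, repeat all edges equally often to ensure $N\ge|C|$. ∎

From now on, apply the construction to this multigraph. Call a coloring *good* if it has fewer than $\gamma N$ monochromatic edges.

**Lemma 3 (Frame identities).** *For every $g:\mathcal F^k\to V$,*
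$$\mathbb E\|\mathbf Bg\|^2=\mathbb E\|\mathbf Rg\|^2=\|g\|^2,\qquad \|(\mathbf Bg)_\lambda\|\le\mathbb E_{\mathbf R\mid\mathbf B}\big\|(\mathbf Rg)_{\pi_{\mathbf B,\mathbf R}(\lambda)}\big\| .$$

*Proof.* First take $k=1$. By the choice of multiplicities, $R$ reads cell $p$ with probability $w_p$, and is then uniform among the views of $p$. For an edge cell, averaging over $\sigma$ removes all cross terms by (1). Hence $\mathbb E\|Rg\|^2=\|g\|^2$.

The same calculation gives $\|Bg\|^2=\mathbb E_{R\mid B}\|Rg\|^2$ for solo frames. For link frames this identity follows by expanding the square and summing over $\nu$, again using (1). Thus $\mathbb EB^\top B=\mathbb ER^\top R=\operatorname{diag}(w)$.

Next, there are integers $j(B,R,\lambda)$ such that
$$(Bg)_\lambda=\mathbb E_{R\mid B}\,T^{j(B,R,\lambda)}(Rg)_{\pi_{B,R}(\lambda)} .$$
For links this is the definition. For edge cells take $j=-\sigma_\lambda$ and use (1). For other cells take $j=0$.

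These are identities between matrices with commuting entries, so they pass to Kronecker products. The claimed inequality follows because $T$ is orthogonal. ∎

**Lemma 4 (Rounding one coordinate).** *There are a constant $\theta\in(0,1)$, independent of $k$, and a polynomial-time algorithm that finds a good coloring from any $h\ge0$ with $\|Gh\|^2>(1-\theta)\|Jh\|^2$.*

*Proof.* Write $H_R=(Gh)(R,\cdot)$. Let $H_v$ be the average of $H_R$ over the port cells at $v$. The algorithm gives $v$ a color at which $H_v$ is largest.

For the analysis, scale so that $\|Jh\|=1$. Then
$$\theta>\|Jh\|^2-\|Gh\|^2=\mathbb E\Big[\big((Jh)(B)^2-\|h_{B,R}\|^2\big)+\|h_{B,R}-H_R\|^2\Big].$$
Both terms are nonnegative, since $\|h_{B,R}\|_1=(Jh)(B)$. Every possible pair $(B,R)$ has probability $\Omega(1/N)$. So the unweighted sum of these terms over all pairs is $O(\theta N)$.

For a link frame $B$, the vector $h_{B,R}$ is the same for all its views. Therefore
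$$\sum_{\text{links}}\ \sum_{t,t'}\|H_{R_t}-H_{R_{t'}}\|^2=O(\theta N).$$
Apply (F2) to the port cells at each $v$. Every other view at $v$ shares a link with one of those cells, and each cell is in $O(1)$ links. It follows that
$$\sum_v\ \sum_{R\text{ at }v}\|H_R-H_v\|^2=O(\theta N). \tag{2}$$

For each edge $e$, fix one copy $B_e$ of its solo frame and put $M_e=(Jh)(B_e)$. For a view $R$ of $e$ at port $v$, the vector $h_{B_e,R}$ does not depend on $\sigma$. Call it $h_{e,v}$, and define
$$D_e=\sum_{v\text{ a port of }e}\Big(\|h_{e,v}-H_v\|^2+M_e^2-\|h_{e,v}\|^2\Big).$$
The preceding bounds give $\sum_eD_e=O(\theta N)$.

Let $M$ be the scalar $H_*$. Since $h_{e,*}=M_e$, we have $|M_e-M|\le\sqrt{D_e}$. Consequently $\|H_v\|\le M+2\sqrt{D_e}$ for every port $v$ of $e$. Each view has probability $O(1/N)$, and the number of views at $v$ is at most a constant times the number of edges having port $v$. Using (2),
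$$1-\theta\le\mathbb E\|H_R\|^2=O(\theta+M^2).$$
So $M=\Omega(1)$ when $\theta$ is small.

Consider an edge with $D_e\le M^2/25$, and an endpoint $v$. Then $M_e\ge0.8M$ and
$$\|h_{e,v}\|_\infty\ge\|h_{e,v}\|^2/M_e\ge M_e-0.05M .$$
Thus one color $b_v$ has mass at least $0.75M$, and the others together have at most $0.05M$. Since $\|H_v-h_{e,v}\|\le0.2M$, the algorithm chooses $b_v$.

At each endpoint, the labels assigning the chosen color carry more than half of $M_e$. Some label therefore assigns both chosen colors. Labels are proper colorings, so $e$ is properly colored.

At most $25\sum_eD_e/M^2=O(\theta N)$ edges remain. Choose $\theta$ so that this is less than $\gamma N$. ∎

**Lemma 5 (Repetition).** *Given $g:\mathcal F^k\to V$, a polynomial-time algorithm finds a good coloring unless*
$$\mathbb E_{\mathbf B}\max_\lambda\|(\mathbf Bg)_\lambda\|\le(1-\theta)^{k/2}\|g\| .$$

*Proof.* Let $f(\mathbf B,\cdot)$ be the indicator of one maximizing label. By Lemma 3 and Cauchy–Schwarz,
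$$\mathbb E\max_\lambda\|(\mathbf Bg)_\lambda\|\le\mathbb E_{\mathbf R}\sum_b(G^{\otimes k}f)(\mathbf R,b)\,\|(\mathbf Rg)_b\|\le\|G^{\otimes k}f\|\,\|g\| .$$
Put $a_j=\|(J^{\otimes j}\otimes G^{\otimes(k-j)})f\|^2$. Then $a_k=1$.

For each $j\in\{1,\dots,k\}$, form $(J^{\otimes(j-1)}\otimes I\otimes G^{\otimes(k-j)})f$. Fixing its arguments outside coordinate $j$ gives a nonnegative function $h(B,\lambda)$. There are polynomially many such slices. Run Lemma 4 on all of them, and check each resulting coloring.

If none is good, every slice satisfies $\|Gh\|^2\le(1-\theta)\|Jh\|^2$. Averaging and summing over the fixed arguments gives $a_{j-1}\le(1-\theta)a_j$. Hence $\|G^{\otimes k}f\|^2=a_0\le(1-\theta)^k$. ∎

**Lemma 6 (Gaussian approximation).** *Let $F(x)=\max_a\langle\omega_a,x\rangle$, and let the $Z_\lambda$ come from independent uniform pairs $(\tau,\rho)$. For vectors $a_\lambda\in V$, put $\|a\|^2=\sum_\lambda\|a_\lambda\|^2$. Then $\mathbb E\|\sum_\lambda Z_\lambda a_\lambda\|^2=\zeta\|a\|^2$. Moreover, for every $\beta>0$,*
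$$\mathbb E\,F\Big(\sum_\lambda Z_\lambda a_\lambda\Big)\le\Big(\sqrt{\zeta\kappa}+\frac{\ln q}{\beta}\Big)\|a\|+c\,\beta^2\max_\lambda\|a_\lambda\|,$$
*where $c$ depends only on $q$ and $Q$.*

*Proof.* For $u\in V$, averaging over $\rho$ shows that $Zu$ has mean zero and scalar covariance. Averaging over $\tau$ shows that $\mathbb EZ^\top Z$ is scalar, and evaluating at $u_s$ shows that the scalar is $\zeta$. So $Zu$ has covariance $\zeta\|u\|^2I/m$. This proves the first claim.

By homogeneity, assume $\|a\|=1$. Let $F_\beta(x)=\beta^{-1}\ln\sum_ae^{\beta\langle\omega_a,x\rangle}$. Then $F\le F_\beta\le F+(\ln q)/\beta$, and the third derivatives of $F_\beta$ in unit directions are $O(\beta^2)$.

Replace the summands one at a time by independent Gaussians with the same means and covariances. By Taylor's theorem, the total change in $\mathbb EF_\beta$ is at most
$$c\beta^2\sum_\lambda\|a_\lambda\|^3\le c\beta^2\max_\lambda\|a_\lambda\|.$$
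The final sum has law $N(0,\zeta I/m)$, under which $\mathbb EF=\sqrt{\zeta\kappa}$. ∎

Lemmas 3 and 6 give
$$\|Ag\|^2=\zeta d\,\|g\|^2. \tag{3}$$
In particular, $\Pi$ has rank $r$.

### A.4 Main Proof

#### Step 1: Attaining the Threshold

The list of two-way frequency tables has $\ell_1$-sensitivity at most $d^2/n$. The Laplace mechanism is therefore $(\varepsilon,0)$-private [7], and the remaining steps are postprocessing.

Take $n=\Theta(d^3\log d/\varepsilon)$ with a large constant. By Hoeffding's inequality and the Laplace tail bound, all noisy frequencies are within $\xi_0/(mq^2d)$ of their population values with probability at least $0.9$. Since $P$ is balanced, the diagonal blocks are exact. Thus $\|\widetilde\Sigma-\Sigma_P\|\le\xi_0/m$, and the regularized matrix $\Sigma'$ is positive definite.

We have $\|\Sigma_P\|\ge1/m$ and $\|I/m-\Sigma_P\|\le\|\Sigma_P\|$. Hence
$$\|\Sigma'-\Sigma_P\|\le3\xi_0\|\Sigma_P\| .$$
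Let $\Gamma$ be the second-moment matrix of one output row. With $\Theta(d^2\log d)$ rows, Hoeffding's inequality gives $\|\Sigma_S-\Gamma\|_F\le\xi_0/m$ with probability at least $0.9$. Applying Lemma 1 to $\Sigma'$,
$$\operatorname{err}(S)\le\xi_0+(1-\kappa)(1+3\xi_0)+3\xi_0\le1-\kappa+7\xi_0 .$$
For $q=2$, the diagonal of $\Sigma_P$ is one for every $P$, and each estimate above also holds in Frobenius norm. Choosing $\xi_0$ small proves Theorem 1(a).

#### Step 2: Encoding a Witness with Flat Spectrum

Given a satisfying input, compute a proper coloring by Lemma 2 and permute its three colors uniformly at random. Label each edge cell by the colors of its endpoints. Label every other cell at $v$ by the color of $v$. Each label $\lambda_p$ is then uniform on $\Lambda_p$.

Give edge cells and port cells independent uniform *masks* $s_p\in\mathbb Z_Q$. The mask $s_R$ of an edge view is $s_e+\sigma_{\lambda_e}$, and the mask of an identity view is that of its cell. Give auxiliary cell $t$ of a link the mask $(1-t)s_{R_0}+t\,s_{R_1}$. Define
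$$\psi(p,\lambda)=\mathbf 1[\lambda=\lambda_p]\,T^{s_p}.$$

Conditional on the labels, all masks are affine functions of the independent masks. Their linear parts are distinct. Indeed, an auxiliary mask has two nonzero coefficients, whose positions identify its link and whose values identify $t$. So $s_p-s_{p'}$ is conditionally uniform whenever $p\ne p'$. By (1),
$$\mathbb E\,\psi(p,\lambda)\psi(p',\lambda')^\top=\frac{\mathbf 1[(p,\lambda)=(p',\lambda')]}{|\Lambda_p|}\,I . \tag{4}$$

For every frame $B$, the vector $B\psi$ has exactly one nonzero entry, and that entry is a power of $T$. For solo frames this is immediate. For a link, all views show the same color $b$, and their masks are $s_{R_0}+t\nu_0$ with $\nu_0=s_{R_1}-s_{R_0}$. By (1), the only nonzero entry is $T^{s_{R_0}}$, at label $(b,\nu_0)$.

Draw independent copies $\psi_1,\dots,\psi_k$ and an independent uniform $s_0\in\mathbb Z_Q$. Set
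$$x(f_1,\dots,f_k)=\psi_1(f_1)\cdots\psi_k(f_k)\,u_{s_0}.$$
Each $\mathbf Bx$ has a single nonzero entry $u_s$, at some label $\lambda$. Because of $s_0$, the value $s$ is uniform and independent of $\lambda$.

The encoder gives each attribute the category $\rho_\lambda(\operatorname{cat}(\tau_\lambda(s)))$, using independent randomness $U$ for different attributes. The resulting row $y$ is balanced, and $\mathbb E[y\mid x]=Ax$.

By (4) and $\mathbb E\,u_{s_0}u_{s_0}^\top=I/(Q-1)$, the weighted inner product satisfies
$$\mathbb E\langle g,x\rangle^2=\frac1{Q-1}\sum_f\prod_{i=1}^k\frac{w_{p_i}^2}{|\Lambda_{p_i}|}\,\|g(f)\|^2=\frac{\|g\|^2}{r}.$$
By (3), $A/\sqrt{\zeta d}$ is an isometry onto the range of $\Pi$. Hence $\mathbb E(Ax)(Ax)^\top=\zeta\frac dr\Pi$.

The independent roundings add a positive semidefinite block-diagonal matrix, each of whose blocks has trace $1-\zeta$. Since $d\ge r$,
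$$\zeta\frac dr\Pi\ \preceq\ \Sigma\ \preceq\ \zeta\frac dr\Pi+(1-\zeta)I\ \preceq\ \frac drI .$$
This proves Theorem 3(a).

#### Step 3: Decoding a Row

Given $y$, the decoder computes the unique $g$ with $Ag=\Pi y$. It runs Lemma 5 and converts any good coloring by Lemma 2. In centered one-hot coordinates, $g$ is rational up to a common positive factor, which does not affect Lemma 5. So the decoder runs in polynomial time with exact arithmetic.

Suppose it finds no good coloring. Every block of $y$ is a vertex of the simplex. Therefore (3) and Lemmas 3, 5 and 6 give
$$\zeta\|g\|^2=\frac{\langle y,Ag\rangle}{d}\le\frac1d\sum_{i=1}^dF((Ag)_i)\le\big(\sqrt{\zeta\kappa}+\eta'\big)\|g\|,$$
where
$$\eta'=\frac{\ln q}{\beta}+c\,\beta^2(1-\theta)^{k/2}.$$
It follows that $\|\Pi y\|^2/d=\zeta\|g\|^2\le(\sqrt\kappa+\eta'/\sqrt\zeta)^2$. Choose $\beta$ and then $k$ large enough that this is at most $\kappa+\eta$. Both depend only on $q$ and $\eta$, so $d$ is polynomial in $|C|$. This proves Theorem 3(b). ∎

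#### Step 4: From Decoding to Exposure

Apply Theorem 3 with $\eta/2$ in place of $\eta$, assuming without loss of generality that $\eta<1$. Generate signature keys by (F3). Let $C$ be the circuit that verifies a signature on an $\ell$-bit identifier under the public key.

To sample from $P$, choose a uniform identifier, sign it, and encode the pair. The properties in Theorem 3(a) are preserved by mixtures, so $P$ has them. The extractor runs $\mathrm{Dec}$ and returns the identifier if the decoded signature is valid.

Except with negligible probability, every identifier extracted from $S$ belongs to an input row. Otherwise a forger could request $n$ signatures, build the input table, run the generator, and decode a signature on a new message.

On this event, all but a fraction $\varphi$ of the output rows have $\|\Pi y\|^2\le(\kappa+\eta/2)d$. The others have $\|\Pi y\|^2\le d$. Since $\operatorname{tr}(\Pi\Sigma_P)\ge(1-\eta/2)d$,
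$$\operatorname{tr}\big(\Pi(\Sigma_P-\Sigma_S)\big)\ge\big((1-\varphi)(1-\kappa)-\eta\big)d . \tag{5}$$

In operator norm, the left side is at most $r\|\Sigma_P-\Sigma_S\|$, and $\|\Sigma_P\|\le d/r$. In Frobenius norm, it is at most $\sqrt r\,\|\Sigma_P-\Sigma_S\|_F$, and
$$\|\Sigma_P\|_F^2\le\|\Sigma_P\|\operatorname{tr}\Sigma_P\le d^2/r .$$
In both cases the left side of (5) is at most $d\cdot\operatorname{err}(S)$. This proves Theorem 2. ∎

#### Step 5: From Exposure to a Privacy Violation

Suppose an efficient private generator achieves error $\alpha<1-\kappa$. Choose $0<\eta<1-\kappa-\alpha$. By Theorem 2, with probability at least $2/3-o(1)$, some output row exposes an input identifier.

Fix the keys and an index $i$. If input row $i$ is replaced by a fixed row, the output is independent of identifier $i$. The extractor returns polynomially many identifiers, so it then finds this one with probability at most $\operatorname{poly}(\ell)2^{-\ell}$.

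Apply differential privacy conditional on all rows and identifiers, average, and sum over $i$. The probability of any exposure on the true input is at most
$$n\big(e^\varepsilon\operatorname{poly}(\ell)\,2^{-\ell}+\delta\big). \tag{6}$$
Since $\varepsilon=d^{o(1)}=o(\ell)$ and $\delta\le1/(2n)$, this is at most $1/2+o(1)$. The contradiction proves Theorem 1(b). ∎

Finally, we verify that Theorem 2 is tight. Fix $\varphi>0$, and replace that fraction of the output in Step 1 by distinct input rows, increasing the table sizes by a constant factor if needed. By Hoeffding's inequality, the copied rows have relative error at most $\xi_0$ with high probability. The combined table thus has error at most $(1-\varphi)(1-\kappa)+7\xi_0$ with probability at least $2/3$. By (6) with $\delta=0$, the other rows expose an identifier only with negligible probability.
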